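\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RD}{\mathcal{R}_D}
\newcommand{\RS}{\mathcal{R}_S}
\newcommand{\Ugr}{\mathcal{U}_{\rm gr}}
\newcommand{\Utwo}{\mathcal{U}_{\rm two}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{The Optimal Sample Complexity of Adaptive Sampling for Physics-informed Neural Networks with an Unknown Rough Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Luo, Yang, Yuan, Xu and Hao justified local resampling for physics-informed neural networks (PINNs) by showing, under an assumption on the networks, that about $\eps^{-d/(s-2)-4}$ points suffice in a given region where the solution of the Poisson equation has smoothness $s$. Their analysis does not count the cost of finding the rough region and gives no lower bound. We determine, up to constant factors, the number of samples needed when the rough set is unknown and only its covering numbers are bounded. The answer is an explicit weighted sum of these covering numbers. It is attained by a multilevel randomized residual test followed by the training of a two-hidden-layer tanh network, and no adaptive randomized method does better. We also find the exact orders for nonadaptive and for deterministic sampling, which can be larger by a power of $1/\eps$. For rough sets of dimension $m$ there is a phase transition at an explicit critical dimension. Above it, locating the set costs only a constant factor, but no fixed number of resampling rounds is optimal.
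\end{abstract}
\end{frontmatter}

\section{Introduction}

Solutions of partial differential equations (PDEs) are often smooth in most of the domain and rough near a front, a layer or a few points. An efficient solver has to place its resolution there, usually without knowing the location in advance. In physics-informed neural networks (PINNs) \cite{raissi}, this task falls to residual-based sampling, which adds training points where the equation is poorly satisfied.

Luo et al.\ \cite{luo} proposed such a method, RSmote, and supported it with the following theorem. Let the solution of $-\Delta u=f$ belong to $W^{s_i,\infty}(\Omega_i)$ on two given regions $\Omega_1,\Omega_2\subset\mathbb R^d$, with $2<s_1<s_2$. Assume that each region has its own class of networks, with approximation error $\eps^2$ and VC-dimension of optimal order. Then the generalization error in $\Omega_i$ is at most $\eps^2$ once the number of points in it satisfies, up to logarithms,
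\begin{equation}\label{e.luo}
M_i\gtrsim \eps^{-\frac{d}{s_i-2}-4}.
\end{equation}

The extra factor $\eps^{-4}$ in \eqref{e.luo} can be removed by known methods of optimal recovery. The more substantial gap is that the regions are given, so the theorem does not price the task that adaptive sampling exists to perform. A rough region may show large residuals only on a tiny part of itself, and a sampler can miss that part. Moreover, an upper bound alone cannot show that local sampling beats global sampling.

We solve the problem with an unknown rough set $\Gamma$. Suppose that $u$ has smoothness $s_1$ everywhere, that its derivatives of order $s_2$ grow at most like $\dist(\cdot,\Gamma)^{s_1-s_2}$, and that $\Gamma$ can be covered by about $N_j$ cubes of side $2^{-j}$ for each $j$. Put $p=d+2(s_1-2)$ and $q=\min\{p,2(s_2-2)\}$. We prove that the number of values of $f$ necessary and sufficient for a mean squared residual $\eps^2$ is of order
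\begin{equation}\label{e.main}
\eps^{-2d/q}\Big(\sum_{j=0}^{J}N_j\,2^{-\frac{dp}{d+q}j}\Big)^{1+d/q},\qquad J=\min\{j:N_j2^{-pj}\le\eps^2\}.
\end{equation}
For example, take an unknown surface in three dimensions, $s_1=3$ and $s_2=6$. Then \eqref{e.luo} gives $\eps^{-7}$, optimal recovery based on global smoothness gives $\eps^{-3}$, the best nonadaptive design needs $\eps^{-2}$, and \eqref{e.main} is $\eps^{-4/3}$.

The paper makes four contributions.
\begin{itemize}
\item \textbf{Sharp sample complexity}: We prove \eqref{e.main} for every covering profile, with no logarithmic gap. We prove a companion formula for solutions that are uniformly smooth outside an unknown region $\Omega_1$ (Theorem~\ref{t.main}).
\item \textbf{An optimal sampler}: A multilevel residual test attains these bounds without any knowledge of the location of $\Gamma$ (Algorithm~\ref{alg}).
\item \textbf{The gain from local sampling}: We determine the cost of the best nonadaptive method and of the best deterministic method. We also give a lower bound for methods with few resampling rounds.
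\item \textbf{No assumption on the networks}: The sampling error is bounded for every hypothesis space, without a VC-dimension condition. The required approximation rate is proved for tanh networks.
\end{itemize}

\section{Preliminaries}

\subsection{Physics-informed neural networks}
Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, translated and dilated so that it contains $(0,1)^d$, and let $f=-\Delta u$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. As in \cite{luo}, we study the interior loss
\[
\RD(\phi)=\|f+\Delta\phi\|^2 .
\]
Our upper bounds use no boundary condition, and the functions in our lower bounds vanish near $\partial\Omega$. All results therefore hold whether or not $u=0$ on $\partial\Omega$ is required.

A \emph{method} evaluates $f$ exactly at no more than $M$ points and returns any $\phi$ with $\Delta\phi\in L^2(\Omega)$. It may be randomized, and each point may depend on the values already seen. Its \emph{error} on a class $\mathcal U$ is $\sup_{u\in\mathcal U}\E\RD(\phi)$. Let $M^{\rm ad}(\eps)$ be the least positive $M$ for which some method has error at most $\eps^2$. Define $M^{\rm non}(\eps)$ in the same way for nonadaptive methods, whose points may be random but do not depend on $f$. Define $M^{\rm det}(\eps)$ for deterministic methods, which may be adaptive.

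\subsection{Residual-based sampling and error bounds}
Residual-based refinement appears in \cite{deepxde}, and many variants are compared in \cite{wu}. Upper bounds for particular adaptive schemes are proved in \cite{luo,caradot,yanghe}. For uniform sampling, Lu et al.\ \cite{lu} obtained the fast rate $M\approx\eps^{-d/(s-2)-2}$, which is optimal up to logarithms for noisy data. See \cite{tepakbong} for recent rates with exact boundary conditions. For exact data, Bonito, DeVore, Petrova and Siegel \cite{bonito} determined the optimal number of collocation points for Besov classes in the energy norm, and gave losses that attain it. We measure cost as they do, by the number of data values. Some control of the network between the points is needed, since unregularized PINNs can overfit \cite{doumeche}.

\subsection{Optimal recovery and adaptivity}
Recovering a function with H\"older smoothness $r$ from exact values takes about $\eps^{-d/r}$ points, and adaptivity does not improve this order \cite{novak,kns}. Gains from adaptivity are known in three related settings. Plaskota, Wasilkowski and Zhao \cite{pwz} treat univariate functions with one unknown singular point. Castro, Willett and Nowak \cite{castro} and Bull \cite{bull} treat spatially inhomogeneous regression with noise, where the noise governs the rates. Heinrich \cite{heinrich} proved that adaptive randomized sampling of exact values can beat nonadaptive sampling polynomially in mixed-norm spaces.

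The idea of probing blocks at random and resampling those that respond comes from \cite{castro,heinrich}. We also use graded meshes \cite{bkp} and Bakhvalov's technique of averaging over random bumps, as presented in \cite{novak}. To our knowledge, the allocation of probes across scales, formula \eqref{e.main} and its matching lower bound are new.

\subsection{Solution classes}
Fix real numbers $2<s_1<s_2$ and $\kappa\ge4$, and put
\[
r_i=s_i-2,\qquad p=d+2r_1,\qquad m_q=\frac{dp}{d+q}\quad\text{for } q\in\{p,2r_2\}.
\]
Both values of $q$ exceed $2r_1$, so $0<m_q<d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\Omega,s_1,s_2,\kappa$ unless stated otherwise.

For an open set $G$ and $k=\lceil s\rceil-1$, let
\[
|u|_{s,G}=\max_{|\alpha|=k}\ \sup_{x\ne y,\ [x,y]\subset G}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{s-k}},
\]
with the value $\infty$ if $u\notin C^k(G)$. This is at most a dimensional constant times the $W^{s,\infty}(G)$ norm.

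\begin{definition}
A \emph{profile} is a sequence with $N_0=1$ and $N_j\le N_{j+1}\le2^dN_j$. A nonempty compact set $\Gamma\subset\overline\Omega$ is \emph{admissible} if, for every $j\ge0$, it is covered by at most $\kappa N_j$ closed cubes of side $2^{-j}$. Consider the functions $u$ such that, for some admissible $\Gamma$,
\begin{equation}\label{e.class}
|u|_{s_1,\Omega}\le1,\qquad |u|_{s_2,\{x\in\Omega:\,\dist(x,\Gamma)>t\}}\le t^{-\beta}\quad(0<t\le1).
\end{equation}
They form the \emph{two-region class} $\Utwo$ when $\beta=0$, and the \emph{graded class} $\Ugr$ when $\beta=s_2-s_1$.
\end{definition}

The class $\Utwo$ is the model of \cite{luo} with $\Gamma=\overline{\Omega}_1$ unknown and with smoothness $s_1$ holding across the interface. The larger class $\Ugr$ also allows singularities of the type $\dist(\cdot,\Gamma)^{s_1}$. We write $M^{\rm kn}(\eps)$ for the analogue of $M^{\rm ad}(\eps)$ when the method is told $\Gamma$.

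A profile has \emph{volume $\lambda$ and thickness $\delta=2^{-j_*}$} if $N_j=\lambda2^{dj}$ for all $j\ge j_*$. Since $N_j2^{-dj}$ is nonincreasing, such a profile satisfies $N_j\ge\lambda2^{dj}$ for all $j$.

\section{Residual-testing sampling algorithm}

\subsection{Localization of large residuals}
We use two standard facts about bounded connected Lipschitz domains. First, any $x,y\in\Omega$ are joined in $\Omega$ by a polygonal path with at most $\Lambda$ segments and length at most $\Lambda|x-y|$, where $\Lambda=\Lambda(\Omega)$. Second, every point of $\Omega$ lies within $C2^{-j}$ of an open dyadic cube of side $2^{-j}$ contained in $\Omega$. We call such a cube a \emph{core} of level $j$.

The first fact gives Taylor's estimate. Let $s\in\{s_1,s_2\}$, suppose that $|u|_{s,\Omega\cap B(x,\Lambda h)}\le H$, and let $\pi$ be the Taylor polynomial of $u$ at $x$ of degree $\lceil s\rceil-1\ge2$. Bounding the top derivatives of $u-\pi$ along a path and integrating repeatedly gives
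\begin{equation}\label{e.taylor}
|\partial^\alpha(u-\pi)|\lesssim Hh^{s-|\alpha|}\quad\text{on }\Omega\cap B(x,h),\qquad|\alpha|\le2 .
\end{equation}

The second fact gives nested partitions $\mathcal D_0,\dots,\mathcal D_L$ of $\Omega$ for any finest level $L$, in the manner of \cite{christ}. Send each point to a nearest core of level $L$. Send each core of level $j+1$ to the core of level $j$ that contains it, or to a nearest one if there is none. A \emph{cell} $Q\in\mathcal D_j$ consists of the points that arrive at a given core $Q^\circ$ of level $j$. Then $Q^\circ\subset Q$ and $\operatorname{diam}Q\lesssim2^{-j}$, so $Q$ contains $O(2^{d(\ell-j)})$ cells of level $\ell\ge j$. If $\Omega=(0,1)^d$, the cells are the usual dyadic cubes.

Let $\nu=\lceil r_2\rceil$. For $Q^\circ=z+2^{-j}(0,1)^d$ and $\xi\in(0,1)^d$, define the nodes
\[
X_Q(\xi)=\big\{z+2^{-j}(i+\xi)/\nu:\ i\in\{0,\dots,\nu-1\}^d\big\}.
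\]
We interpolate at these nodes by polynomials of degree less than $\nu$ in each variable. The Lagrange basis is bounded on $Q$, uniformly in $Q$ and $\xi$. Let $P_\ell f$ be the cellwise interpolant on $\mathcal D_\ell$ with $\xi=(\frac12,\dots,\frac12)$. Every polynomial is the Laplacian of a polynomial, so $f-P_\ell f$ is the PDE residual of a cellwise polynomial collocation solution. This is the residual that we test.

\begin{property}[Localized residuals]\label{p.local}
There are constants $A,C_0$ with the following property. Let $u$ satisfy \eqref{e.class}. Call $Q\in\mathcal D_j$ \emph{near} if $\dist(Q,\Gamma)\le C_02^{-j}$, and \emph{far} otherwise. Then $\mathcal D_j$ has $O(N_j)$ near cells, and for $j\le\ell\le L$,
\begin{align}
|f-P_\ell f|&\le A2^{-r_1\ell}&&\text{on }\Omega,\label{e.rough}\\
|f-P_\ell f|&\le A2^{\beta j-r_2\ell}&&\text{on every far }Q\in\mathcal D_j.\label{e.smooth}
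\end{align}
\end{property}

\begin{proof}
Apply \eqref{e.taylor} at a point of a cell of level $\ell$, with $h=C2^{-\ell}$ larger than its diameter. The interpolation reproduces $\Delta\pi$, whose degree is less than $\nu$. Hence $|f-P_\ell f|\lesssim Hh^{s-2}$ on the cell. Taking $s=s_1$ and $H=1$ gives \eqref{e.rough}. If the cell lies in a far $Q\in\mathcal D_j$ and $C_0$ is large, then $B(x,\Lambda h)$ is at distance more than $2^{-j}$ from $\Gamma$. Taking $s=s_2$ and $H=2^{\beta j}$ gives \eqref{e.smooth}. Finally, the cores of the near cells are disjoint and lie in a $C2^{-j}$-neighborhood of $\Gamma$, which has volume $O(N_j2^{-dj})$.
\end{proof}

\subsection{Adaptive sampling algorithm}
The algorithm has a depth $K\ge0$ and a background level $j_0\ge0$. For $\Ugr$ we take $q=\min\{p,2r_2\}$ and $j_0=0$. For $\Utwo$ we take $q=p$. For $0\le j\le K$, set
\begin{equation}\label{e.param}
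\begin{gathered}
k_j=\lceil m_q(K-j)/d\rceil,\qquad n_j=2^{dk_j},\\
\ell_j=\max\{j_0,\,j+k_j\},\qquad \tau_j=A2^{\beta j-r_2\ell_j}.
\end{gathered}
\end{equation}
The finest level is $L=\max\{j_0,K\}$. Since $(d+q)k_j=p(K-j)+O(1)$, we have
\begin{equation}\label{e.balance}
n_j\asymp2^{m_q(K-j)},\qquad 2^{-pj-qk_j}\asymp2^{-pK}n_j .
\end{equation}

\paragraph{Residual classification}
All cells of level $0$ are \emph{active}. In an active cell $Q$ of level $j<K$, we compute $P_{\ell_j}f$ and draw $n_j$ fresh independent uniform points, called \emph{probes}. The cell is \emph{positive} if $|f-P_{\ell_j}f|>\tau_j$ at some probe. By \eqref{e.smooth}, a positive cell is near. A near cell may well fail to be positive.

\paragraph{Over-sampling}
The children of a positive cell become active. The sampling density in an active cell of level $j$ is at least of order $2^{m_qK}2^{(d-m_q)j}$, so it grows geometrically along a chain of positive cells. An active cell that is not positive, or that has level $K$, is a \emph{leaf}. The leaves partition $\Omega$. On a leaf of level $j$ we put $\hat f=P_{\ell_j}f$, and we place its subcells of level $\ell_j$ in the final mesh $\mathcal T$.

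\paragraph{Training set}
Draw a fresh uniform $\xi\in(0,1)^d$ and let $X=\bigcup_{Q\in\mathcal T}X_Q(\xi)$. Give $x\in X_Q(\xi)$ the weight $w_x=|Q^\circ|/\nu^d$, and let $I$ denote cellwise interpolation at $X$. The training loss is
\begin{equation}\label{e.loss}
\mathcal L(\phi)=\RS(\phi)+\|\Delta\phi-I\Delta\phi\|^2,\qquad \RS(\phi)=\sum_{x\in X}w_x|f(x)+\Delta\phi(x)|^2 .
\end{equation}
The second term of $\mathcal L$ is a regularizer. It involves only the network and needs no values of $f$.

\begin{algorithm}
\caption{Multilevel residual testing}\label{alg}
\begin{algorithmic}[1]
\State Activate all cells of level $0$.
\For{$j=0,\dots,K-1$}
\State Compute $P_{\ell_j}f$ and draw $n_j$ probes in each active cell of level $j$.
\State Activate the children of the cells where some residual exceeds $\tau_j$.
\EndFor
\State Form $\hat f$, the mesh $\mathcal T$ and the training set $X$.
\State Minimize $\mathcal L$ over the hypothesis space.
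\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

\subsection{Error of the trained network}
We first reduce the error of the network to an approximation error and the sampling error $\E\|f-\hat f\|^2$.

\begin{proposition}\label{p.oracle}
(a) Let $\mathcal F\subset C^2(\overline\Omega)$ be any fixed class. If $\hat\phi\in\mathcal F$ is chosen measurably with $\mathcal L(\hat\phi)\le\inf_{\mathcal F}\mathcal L+\eta$, then
\[
\E\RD(\hat\phi)\lesssim\inf_{\mathcal F}\RD+\eta+\E\|f-\hat f\|^2 .
\]
(b) For every $\eta>0$ there is a linear space of one-hidden-layer tanh networks, of dimension $\#X$ and depending only on $\mathcal T,X,\eta$, on which the minimizer $\hat\phi$ of the unregularized loss $\RS$ satisfies
\[
\E\RD(\hat\phi)\lesssim\eta\|f\|_\infty^2+\E\|f-\hat f\|^2 .
\]
\end{proposition}

\begin{proof}
Condition on $\mathcal T$ and $\hat f$. For bounded measurable $g$, the bound on the Lagrange basis and the uniformity of $\xi$ give
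\[
\|Ig\|^2\lesssim\sum_{x\in X}w_xg(x)^2,\qquad \E_\xi\sum_{x\in X}w_xg(x)^2=\sum_{Q\in\mathcal T}\int_{Q^\circ}g^2\le\|g\|^2 .
\]
Since $I\hat f=\hat f$, it follows that
\begin{equation}\label{e.shift}
\E_\xi\|g-Ig\|^2\lesssim\|g-\hat f\|^2 .
\end{equation}

(a) Write $f+\Delta\phi=(f-If)+I(f+\Delta\phi)+(\Delta\phi-I\Delta\phi)$. This shows that
\[
\RD(\phi)\lesssim\mathcal L(\phi)+\|f-If\|^2
\]
for all $\phi$ simultaneously. For a fixed $\phi\in\mathcal F$, \eqref{e.shift} with $g=-\Delta\phi$ gives
\[
\E_\xi\mathcal L(\phi)\lesssim\RD(\phi)+\|\hat f+\Delta\phi\|^2\lesssim\RD(\phi)+\|f-\hat f\|^2 .
\]
Combine these with $\mathcal L(\hat\phi)\le\mathcal L(\phi)+\eta$ and with \eqref{e.shift} for $g=f$.

(b) Let $(L_x)_{x\in X}$ be the Lagrange basis of $I$. Choose $g_x\in C_c^\infty(\mathbb R^d)$ close to $L_x$ in $L^2(\Omega)$, with $g_x(y)=\mathbf 1_{x=y}$ for $y\in X$. Its Newton potential is a smooth solution of $-\Delta v_x=g_x$. One-hidden-layer tanh networks approximate any smooth function in $C^2$ on compact sets \cite[Theorem 4.1]{pinkus}. Approximate $v_x$ by such a network $\phi_x$. The matrix $(-\Delta\phi_x(y))_{x,y\in X}$ is then as close to the identity as we wish. After a change of basis we therefore have $-\Delta\phi_x(y)=\mathbf 1_{x=y}$ and $\sum_x\|L_x+\Delta\phi_x\|\le\sqrt\eta$. The unique minimizer of $\RS$ on the span is $\hat\phi=\sum_xf(x)\phi_x$, and $\|If+\Delta\hat\phi\|\le\sqrt\eta\|f\|_\infty$. Now apply \eqref{e.shift} with $g=f$.
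\end{proof}

All the remaining bounds are expressed through the following quantities. For $\mu<d$ and $0<\eps<1$, let
\begin{gather*}
T_K(\mu)=\sum_{j=0}^KN_j2^{\mu(K-j)},\qquad e_K(\mu)=2^{-pK}T_K(\mu),\\
K_\mu(\eps)=\min\{K:e_K(\mu)\le\eps^2\},\qquad J=\min\{j:N_j2^{-pj}\le\eps^2\},\\
\Phi_q(\eps)=\eps^{-2d/q}\Big(\sum_{j=0}^JN_j2^{-m_qj}\Big)^{1+d/q}.
\end{gather*}

\begin{lemma}\label{l.sums}
For $\mu<d$ and $K,i\ge0$, with constants that may depend on $\mu$,
\begin{equation}\label{e.doubling}
T_K\le T_{K+i}\lesssim2^{di}T_K,\qquad 2^{-pi}e_K\le e_{K+i}\lesssim2^{-2r_1i}e_K .
\end{equation}
If $\mu=m_q$ and $K=K_\mu(\eps)$, then $T_K(\mu)\asymp\Phi_q(\eps)$.
\end{lemma}

\begin{proof}
The sum $T_K=\sum_{l=0}^KN_{K-l}2^{\mu l}$ is nondecreasing in $K$. Also
\[
T_{K+i}=2^{\mu i}T_K+\sum_{l=1}^iN_{K+l}2^{\mu(i-l)},\qquad N_{K+l}\le2^{dl}T_K .
\]
Since $\mu<d$, this proves \eqref{e.doubling}.

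Now let $\mu=m_q$, $K=K_\mu(\eps)$ and $S_k=\sum_{j\le k}N_j2^{-\mu j}$. We have $1\le J\le K$ and $2^{-p}\eps^2<e_K=2^{-(p-\mu)K}S_K\le\eps^2$. As $\mu/(p-\mu)=d/q$, this gives
\[
T_K=2^{\mu K}S_K\asymp\eps^{-2d/q}S_K^{1+d/q}.
\]
For $J\le j\le K$,
\[
N_j2^{-\mu j}\le\eps^22^{-2r_1(j-J)}2^{(p-\mu)K}\le2^p\,2^{-2r_1(j-J)}S_K .
\]
Hence, for a constant $i$, the terms with $j>J+i$ contribute at most $S_K/2$. Therefore $S_J\le S_K\le2S_{J+i}\lesssim S_J$.
\end{proof}

\subsection{Hypothesis spaces of tanh networks}
The next proposition replaces the approximation assumption of \cite{luo}. The emulation of polynomials by tanh neurons in its proof is standard \cite{pinkus,deryck}.

\begin{proposition}\label{p.approx}
For every $u\in\Ugr$ and $0<\eps<1$ there is a tanh network $\phi$ with two hidden layers and $O(\Phi_{2r_2}(\eps))$ nonzero weights such that $\|u-\phi\|_{H^2(\Omega)}\lesssim\eps$.
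\end{proposition}

\begin{proof}
Use \eqref{e.param} with $q=2r_2$, $j_0=0$ and $K=K_{m_q}(\eps)$. We first construct a spline approximation and then convert it to a network.

Let $b_{j,z}$, $z\in\mathbb Z^d$, be the tensor cubic B-splines of mesh size $2^{-j}$. They form a $C^2$ partition of unity. For $1\le j\le K$, let $\chi_j$ be the sum of those $b_{j,z}$ whose support is within $C_12^{-j}$ of $\Gamma$, where $C_1$ is a large constant. Put $\chi_0=1$, $\chi_{K+1}=0$ and $\omega_j=\chi_j-\chi_{j+1}$, so that $\sum_{j=0}^K\omega_j=1$. In $\Omega$, the function $\omega_j$ vanishes where $\dist(\cdot,\Gamma)>C2^{-j}$. For $j<K$ it also vanishes where $\dist(\cdot,\Gamma)\le C_12^{-j-1}$. Thus the supports in $\Omega$ have bounded overlap and volumes $O(N_j2^{-dj})$.

For each product $\omega_jb_{\ell_j,z}$ that is nonzero at some point of $\Omega$, let $\pi_{j,z}$ be the Taylor polynomial of $u$ at such a point. Its degree is $\lceil s_2\rceil-1$ if $j<K$, and $\lceil s_1\rceil-1$ if $j=K$. Set
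\[
U=\sum_{j,z}\omega_jb_{\ell_j,z}\pi_{j,z}.
\]
There are $O(\sum_jN_jn_j)=O(\Phi_{2r_2}(\eps))$ terms. By \eqref{e.taylor} and the Leibniz rule, the derivatives of order at most two of $\omega_jb_{\ell_j,z}(u-\pi_{j,z})$ are $O(2^{-r_1j-r_2k_j})$ in $\Omega$. Bounded overlap and \eqref{e.balance} give
\[
\|u-U\|_{H^2(\Omega)}^2\lesssim\sum_{j=0}^KN_j2^{-pj-2r_2k_j}\asymp e_K(m_q)\le\eps^2 .
\]

Only boundedly many B-splines in $\omega_j$ meet the support of $b_{\ell_j,z}$. So each term of $U$ is a polynomial of bounded degree in the coordinates and in boundedly many functions $(x_i-t)_+^3$. As $a\to\infty$,
\[
a\tanh(y/a)\to y,\qquad \tfrac12y^3(1+\tanh(ay))\to y_+^3\qquad\text{in }C^2_{\rm loc}(\mathbb R).
\]
The second limit holds because the difference is $a^{-3}g(ay)$, where $g\in C^2$ and $g,g',g''$ are bounded. Each term of $U$ is therefore a $C^2(\overline\Omega)$-limit of polynomials of bounded degree in boundedly many first-layer neurons.

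Such a polynomial is a combination of boundedly many powers $y^n$ of linear forms $y$ in these neurons. Choose $t$ with $\tanh^{(n)}(t)\ne0$. The $n$th difference quotients of $a\mapsto\tanh(t+ay)$ at $a=0$ converge to $\tanh^{(n)}(t)y^n$ in $C^2_{\rm loc}$, and they use $n+1$ second-layer neurons. Hence each term of $U$ is approximated arbitrarily well in $C^2(\overline\Omega)$ with $O(1)$ weights. Adding these networks proves the claim.
\end{proof}

\subsection{Sampling}
We begin with the upper bounds. The algorithm does not need to detect every near cell, because a cell that is likely to be missed carries little error.

\begin{proposition}\label{p.upper}
Algorithm~\ref{alg} always uses $O(2^{dj_0}+T_K(m_q))$ values of $f$, and
\[
\E\|f-\hat f\|^2\lesssim\begin{cases}e_K(m_q),&u\in\Ugr,\\ 2^{-2r_2j_0}+e_K(m_p),&u\in\Utwo.\end{cases}
\]
On $\Ugr$, a method that is told $\Gamma$ achieves $\|f-\hat f\|^2\lesssim e_K(m_{2r_2})$ with $O(T_K(m_{2r_2}))$ values. The uniform interpolant $P_Kf$ uses $O(2^{dK})$ fixed points, and
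\[
\|f-P_Kf\|^2\lesssim\begin{cases}e_K(p-2r_2),&u\in\Ugr,\\ 2^{-2r_2K}+N_K2^{-pK},&u\in\Utwo.\end{cases}
\]
\end{proposition}

\begin{proof}
Positive cells are near, so level $j$ has $O(N_j)$ active cells. The nodes of level $j_0$ are evaluated only once. Apart from these, an active cell of level $j$ uses $O(n_j)$ nodes and probes. The set $X$ has as many points as the set of nodes defining $\hat f$. With \eqref{e.balance}, this gives the cost.

For $Q\in\mathcal D_j$, consider the deterministic number
\[
v_Q=|\{x\in Q:|f(x)-P_{\ell_j}f(x)|>\tau_j\}|,
\]
which is zero if $Q$ is far. By \eqref{e.rough},
\begin{equation}\label{e.split}
\|f-\hat f\|^2\le\sum_{j=0}^K\ \sum_{\text{leaves }Q\in\mathcal D_j}\big(\tau_j^2|Q|+A^22^{-2r_1\ell_j}v_Q\big).
\end{equation}
For $j<K$, the cell $Q$ is a leaf with probability at most $(1-v_Q/|Q|)^{n_j}$. Since $y(1-y)^n\le1/n$ on $[0,1]$,
\[
v_Q\,\mathbb P(Q\text{ is a leaf})\le|Q|/n_j\lesssim2^{-d(j+k_j)} .
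\]
This also holds for $j=K$, where $n_K=1$. Summing over the near cells, the second terms in \eqref{e.split} have total expectation $O(\sum_jN_j2^{-pj-pk_j})$.

On $\Ugr$, the first terms in \eqref{e.split} sum to $O(\sum_jN_j2^{-pj-2r_2k_j})$. On $\Utwo$, they sum to at most $A^2|\Omega|2^{-2r_2j_0}$. The claimed bounds follow from the choice of $q$, because $\sum_jN_j2^{-pj-qk_j}\asymp e_K(m_q)$ by \eqref{e.balance}.

If $\Gamma$ is known, take $q=2r_2$ and declare an active cell positive exactly when it is near. Then $v_Q=0$ for the leaves of level less than $K$, and those of level $K$ contribute $O(N_K2^{-pK})$. The same computation applies.

Finally, consider $P_Kf$. The near cells of level $K$ contribute $O(N_K2^{-pK})$. On $\Utwo$, the far cells contribute $O(2^{-2r_2K})$. On $\Ugr$, assign each remaining point to the coarsest far cell containing it. There are $O(N_j)$ such cells of level $j$, and by \eqref{e.smooth} their total contribution is at most a constant times
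\[
\sum_{j=0}^KN_j2^{-dj}2^{2(r_2-r_1)j-2r_2K}=e_K(p-2r_2).\qedhere
\]
\end{proof}

The lower bounds reflect two separate costs: resolving the solution around a known set, and searching for small hidden pieces of that set at every scale.

\begin{proposition}\label{p.lower}
There is $c>0$ such that the following holds for every profile, every $K\ge0$ and every method with $M$ points.
\begin{enumerate}
\item[(i)] If $M\le cT_K(m_{2r_2})$, the error on $\Ugr$ is at least $ce_K(m_{2r_2})$, even if the method is told $\Gamma$.
\item[(ii)] If $M\le cT_K(m_p)$, the error on $\Ugr$ is at least $ce_K(m_p)$. The same holds on $\Utwo$ if the profile has volume $\lambda$ and thickness $\delta$ with $e_K(m_p)\le\lambda\delta^{2r_1}$.
\item[(iii)] Let the method be nonadaptive or deterministic, with $M\le2^{dK}$. Its error on $\Ugr$ is at least $ce_K(p-2r_2)$. Its error on $\Utwo$ is at least $cN_K2^{-pK}$ if the profile has thickness $\delta\ge2^{-K}$.
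\item[(iv)] If $M\le2^{dK-1}$, the error on $\Utwo$ is at least $c2^{-2r_2K}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first describe the bumps and the tree on which they are placed.

\emph{Bumps.} Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For an open dyadic cube $R=z+h_R(0,1)^d\subset(0,1)^d$, let $\psi_R(x)=\psi((x-z)/h_R)$. We use finite sums
\[
u=\sum_R\sigma_Rc_R\psi_R,\qquad\sigma_R\in\{-1,0,1\},
\]
over disjoint cubes. The \emph{mass} of $R$ is $\|c_R\Delta\psi_R\|^2\asymp c_R^2h_R^{d-4}$. Two points meet at most two of the cubes, so for $s\in\{s_1,s_2\}$,
\[
|u|_{s,G}\le C_\psi\max\{c_Rh_R^{-s}:R\cap G\neq\emptyset\}.
\]
Scale $\psi$ so that $C_\psi\le d^{-(s_2-s_1)/2}$. For admissible $\Gamma$ we obtain two criteria.
\begin{itemize}
\item[(G)] Suppose $c_R=t_R^{s_1-s_2}h_R^{s_2}$, where $t_R\ge h_R$ and every point of $R$ is within $\sqrt d\,t_R$ of $\Gamma$. Then $u\in\Ugr$. Indeed, $c_R\le h_R^{s_1}$, and $R$ meets $\{\dist(\cdot,\Gamma)>t\}$ only if $t_R>t/\sqrt d$.
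\item[(T)] Suppose $c_R=h_R^{s_1}$ and $\overline R\subset\Gamma$ for all $R$. Then $u\in\Utwo$.
\end{itemize}

Call $R$ \emph{missed} if the method evaluates $f$ at no point of $R$. Let the signs be independent and uniform in $\{-1,1\}$. The cubes may be random too, independently of the signs. Then
\begin{equation}\label{e.missed}
\E\RD(\phi)\ge\E(\text{total mass of the missed cubes}).
\end{equation}
To see this, fix everything except $\sigma_R$, including the randomness of the method. If $R$ is missed for one sign, the runs for the two signs coincide. By the parallelogram law, the average of $\int_R|f+\Delta\phi|^2$ over the two signs is then at least the mass of $R$. The worst-case error is at least the average error, so \eqref{e.missed} bounds it from below.

\emph{The tree.} Let $a_j$ be the largest power of $2^d$ not exceeding $N_j$. Then $a_0=1$, $a_j\asymp N_j$ and $a_{j+1}\in\{a_j,2^da_j\}$. Call $j\le K$ a \emph{stop} if $j=K$ or $a_{j+1}=a_j$. Call a stop $j$ a \emph{peak} if $j=0$ or $j-1$ is not a stop.

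Declare $(0,1)^d$ \emph{live}, and proceed for $j=0,\dots,K$. If $j$ is not a stop, all dyadic children of the live cubes of level $j$ are live. If $j$ is a stop, then in each live cube of level $j$ we declare one child live and a different child a \emph{box of generation $j$}. There are $a_j$ live cubes of level $j\le K$, and $a_j$ boxes of generation $j$ for each stop $j$. The boxes are pairwise disjoint. Every live cube of level at most $K$ contains a box of generation $K$.

The quantity $a_j2^{\mu(K-j)}$ is multiplied by $2^{d-\mu}$ when $j$ increases by one from a non-stop, and by $2^{-\mu}$ when it increases by one from a stop $j<K$. For $\mu<d$, a run of non-stops is therefore dominated by the next stop. For $\mu>0$, a run of stops is dominated by its first element. Hence
\begin{equation}\label{e.stops}
\begin{aligned}
\sum_{\text{stops }j}a_j2^{\mu(K-j)}&\asymp T_K(\mu)&&(\mu<d),\\
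\sum_{\text{peaks }j}a_j2^{\mu(K-j)}&\asymp T_K(\mu)&&(0<\mu<d).
\end{aligned}
\end{equation}

\emph{Proof of (i).} Fix a tree, and let $\Gamma$ be the set of centers of the boxes of generation $K$. It is covered by $a_{\min\{i,K\}}\le N_i$ cubes of side $2^{-i}$, so it is admissible. Given integers $k_j\ge0$, divide each box of generation $j$ into $2^{dk_j}$ equal cubes $R$, and apply (G) with $t_R=2^{-j}$. The mass of each such cube is
\begin{equation}\label{e.mass}
\asymp2^{-pj-(d+2r_2)k_j}.
\end{equation}
Take $k_j$ from \eqref{e.param} with $q=2r_2$. By \eqref{e.balance}, every mass is $\asymp2^{-pK}$. By \eqref{e.stops}, the number of cubes is $\asymp T_K(m_{2r_2})$. For small $c$, at least half of them are missed, and \eqref{e.missed} gives (i).

\emph{Proof of (ii).} Fix a tree and take $k_j,n_j$ from \eqref{e.param} with $q=p$. Use only the boxes $B$ whose generation $j$ is a peak. Divide $B$ into $n_B=n_j$ equal cubes, and choose one of them, the \emph{needle} of $B$, uniformly and independently for different boxes. Put a bump with $c_R=h_R^{s_1}$ on each needle. By \eqref{e.balance}, its mass is $\asymp h_R^p\asymp2^{-pK}n_B$.

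We check that these functions lie in the classes. Fix $i\ge0$. The needles of generations $j\ge i$ lie in the $a_i$ live cubes of level $i$. There are at most $2a_i$ needles of generations $j<i$, because $a_j$ at least doubles from one peak to the next. Hence $3N_i$ closed cubes of side $2^{-i}$ cover the centers of all needles together with all needles of side at most $2^{-i}$. In particular the set of centers is admissible, and (G) with $t_R=h_R$ gives $u\in\Ugr$.

For $\Utwo$, let $\Gamma$ be the union of the closed needles. The needles of side larger than $\delta=2^{-j_*}$ have total volume at most
\[
\delta^{-2r_1}\sum_Rh_R^p\le\delta^{-2r_1}\sum_{j=0}^KN_j2^{-p(j+k_j)}\le\delta^{-2r_1}e_K(m_p)\le\lambda .
\]
Here we used $pk_j\ge(p-m_p)(K-j)$. Let $i'=\min\{i,j_*\}$. The needles of side larger than $2^{-i'}$ are thus covered by at most $\lambda2^{di}\le N_i$ cubes of side $2^{-i}$. The others are covered by at most $3N_{i'}2^{d(i-i')}=3N_i$ such cubes. So $\Gamma$ is admissible, and (T) applies.

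Let $M_B$ be the number of evaluations made in $B$. Fix the randomness of the method, all signs and all other needles. Until the needle of $B$ is hit, the run coincides with the run on the function that has no bump in $B$. The needle is therefore hit within the first $\lfloor n_B/4\rfloor$ evaluations in $B$ with probability at most $1/4$. By Markov's inequality,
\[
\mathbb P(\text{the needle of }B\text{ is missed})\ge\frac34-\mathbb P\Big(M_B>\frac{n_B}4\Big)\ge\frac34-\frac{4\,\E M_B}{n_B}.
\]
Since $\sum_BM_B\le M$, \eqref{e.missed} yields
\[
\E\RD(\phi)\gtrsim2^{-pK}\Big(\frac34\sum_Bn_B-4M\Big).
\]
By \eqref{e.stops}, $\sum_Bn_B\asymp T_K(m_p)$, and (ii) follows.

\emph{Proof of (iii).} Use the construction in (i) with $k_j=K-j$. By \eqref{e.mass} and \eqref{e.stops}, the total mass is $\asymp e_K(p-2r_2)$. Choose the tree at random, making every choice of a live child and a box uniformly and independently. By symmetry, a fixed point lies in a box of generation $j$ with probability at most $a_j2^{-d(j+1)}$. That generation has $a_j2^{d(K-j)}$ cubes of equal mass. So $M$ fixed points hit, in expectation, at most a fraction $M2^{-d(K+1)}\le1/2$ of the mass.

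For a nonadaptive method the points are independent of the tree, and \eqref{e.missed} applies. For a deterministic method, take the points it uses when $f=0$, and a tree for which they miss at least half of the mass. Let $u$ be the sum of the missed bumps. The runs on $u$ and $-u$ coincide, so one of them has error at least $\|\Delta u\|^2$.

For $\Utwo$, keep only the boxes of generation $K$, with $c_R=h_R^{s_1}$, and let $\Gamma$ be the union of their closures. It is covered by $a_i$ cubes of side $2^{-i}$ if $i\le K$. If $i>K\ge j_*$, it is covered by $a_K2^{d(i-K)}\le N_i$ such cubes. So (T) applies. The total mass is $\asymp N_K2^{-pK}$, and the same argument concludes.

\emph{Proof of (iv).} Use all $2^{dK}$ dyadic subcubes of $(0,1)^d$ of side $2^{-K}$, with $c_R=h_R^{s_2}$. Then $|u|_{s_i,\Omega}\le1$ for $i=1,2$, so $u\in\Utwo$ with $\Gamma$ any single point. Each mass is $\asymp2^{-(d+2r_2)K}$, and at least half of the cubes are missed.
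\end{proof}

We can now state the main result.

\begin{theorem}\label{t.main}
Let $(N_j)$ be any profile and let $0<\eps<1$. All constants are independent of the profile and of $\eps$.
\begin{enumerate}
\item[(a)] On the graded class, with $q=\min\{p,2r_2\}$,
\begin{gather*}
M^{\rm ad}(\eps)\asymp\Phi_q(\eps),\qquad M^{\rm kn}(\eps)\asymp\Phi_{2r_2}(\eps),\\
M^{\rm non}(\eps)\asymp M^{\rm det}(\eps)\asymp2^{dK_{p-2r_2}(\eps)} .
\end{gather*}
\item[(b)] On the two-region class, $M^{\rm ad}(\eps)\lesssim\eps^{-d/r_2}+\Phi_p(\eps)$. There is $c_0>0$ such that, if the profile has volume $\lambda$ and thickness $\delta$ with $\eps^2\le c_0\lambda\delta^{2r_1}$, then
\begin{gather*}
M^{\rm ad}(\eps)\asymp\eps^{-d/r_2}+\Phi_p(\eps),\\
M^{\rm non}(\eps)\asymp M^{\rm det}(\eps)\asymp\eps^{-d/r_2}+(\lambda/\eps^2)^{d/(2r_1)} .
\end{gather*}
\item[(c)] PINNs attain both upper bounds on $M^{\rm ad}$. Run Algorithm~\ref{alg} with $K=K_{m_q}(\eps)$, where for $\Utwo$ we take $q=p$ and $j_0=\lceil r_2^{-1}\log_2(1/\eps)\rceil$. It uses at most a constant times the stated number of values of $f$. For every class $\mathcal F\subset C^2(\overline\Omega)$ and every measurable $\hat\phi\in\mathcal F$ that minimizes $\mathcal L$ to within $\eps^2$,
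\[
\E\RD(\hat\phi)\lesssim\inf_{\mathcal F}\RD+\eps^2 .
\]
In particular, $\E\RD(\hat\phi)\lesssim\eps^2$ when $\mathcal F$ consists of the two-hidden-layer tanh networks with at most $C\Phi_{2r_2}(\eps)$ nonzero weights.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) follows from Propositions~\ref{p.oracle}--\ref{p.upper}, Lemma~\ref{l.sums} and the inclusion $\Utwo\subset\Ugr$.

For the upper bounds in (a) and (b), a method may return a solution of $-\Delta\phi=\hat f$, or of $-\Delta\phi=P_Kf$. Apply Proposition~\ref{p.upper} with $K=K_\mu(\eps)+i$ for the relevant $\mu$. On $\Utwo$, also increase $j_0$ by $i$, and for the uniform interpolant take $K=\max\{j_0,J+i\}$. By \eqref{e.doubling}, a large constant $i$ brings the error below $\eps^2$ and changes the cost by a constant factor. Under the condition in (b), $N_j2^{-pj}=\lambda2^{-2r_1j}$ for $j\ge j_*$, and $J>j_*$ if $c_0<1$. Hence $2^{dJ}\asymp(\lambda/\eps^2)^{d/(2r_1)}$.

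For the lower bounds, apply Proposition~\ref{p.lower} with $K=K_\mu(\eps)-i$. By \eqref{e.doubling}, a large constant $i$ gives
\[
ce_K(\mu)>\eps^2,\qquad e_K(\mu)\le2^{pi}\eps^2,\qquad T_K(\mu)\asymp T_{K_\mu(\eps)}(\mu).
\]
If $K$ would be negative, the claimed lower bound is of order one and is trivial. Parts (i), (ii) and (iii) now give
\[
M^{\rm ad}\ge M^{\rm kn}\gtrsim\Phi_{2r_2},\qquad M^{\rm ad}\gtrsim\Phi_p,\qquad M^{\rm non},M^{\rm det}\gtrsim2^{dK_{p-2r_2}(\eps)}
\]
on $\Ugr$. This proves (a).

On $\Utwo$, a small $c_0$ ensures that $2^{pi}\eps^2\le\lambda\delta^{2r_1}$ and $J-i\ge j_*$. Then (ii) gives $M^{\rm ad}\gtrsim\Phi_p$, and (iii) with $K=J-i$ gives $M^{\rm non},M^{\rm det}\gtrsim2^{dJ}$. Part (iv) gives the bound $\eps^{-d/r_2}$ for all methods.
\end{proof}

The condition in (b) says that the accuracy is fine enough to resolve the thickness of the rough region. By (a), knowing $\Gamma$ saves only a constant factor for every profile when $s_2-s_1\le d/2$. When $s_2-s_1>d/2$, the profile $N_j=1$ shows that it can save a power of $1/\eps$.

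The sampler uses the profile only through the choice of $K$, and this too can be avoided when a budget $M$ is prescribed. Run it with $K=0,1,2,\dots$ and keep the last mesh completed within the budget. On $\Utwo$, fix $2^{dj_0}$ to be a small multiple of $M$. Since $T_{K+1}\ge2^{m_q}T_K$, the runs up to depth $K$ cost $O(2^{dj_0}+T_K)$ in total. The first terms in \eqref{e.split} were bounded surely. The second terms, summed over all depths $i\ge K$, have expectation $O(\sum_{i\ge K}e_i)=O(e_K)$. So the bound of Proposition~\ref{p.upper} holds for the retained mesh, for every $K$ whose cost bound fits the budget.

The residual bound also yields a bound on the solution. Suppose that $\partial\Omega$ is $C^2$ and $u=0$ on it, and add $\|\phi\|^2_{H^{3/2}(\partial\Omega)}$ to $\mathcal L$. This term needs no values of $f$, and it is $O(\eps^2)$ for the network of Proposition~\ref{p.approx}. The proof of Proposition~\ref{p.oracle}(a) and the elliptic estimate $\|v\|_{H^2(\Omega)}\lesssim\|\Delta v\|+\|v\|_{H^{3/2}(\partial\Omega)}$ then give $\E\|u-\hat\phi\|_{H^2(\Omega)}^2\lesssim\eps^2$ for the tanh class in (c).

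\subsection{Number of resampling rounds}
The analysis in \cite{luo} considers one global round followed by one local round, while Algorithm~\ref{alg} uses $O(\log(2/\eps))$ rounds. A method has $\rho$ \emph{rounds} if it chooses its points in $\rho$ batches, each depending on $f$ only through the earlier batches.

\begin{proposition}\label{p.rounds}
Let $N_j=2^{mj}$ with $0<m<d$. A method with $\rho$ rounds and error at most $\eps^2$ on $\Ugr$ needs
\[
M\gtrsim\eps^{-\frac{2m}{(p-m)(1-(1-m/d)^\rho)}} .
\]
\end{proposition}

\begin{proof}
Take the random tree from the proof of Proposition~\ref{p.lower}(iii). Put a bump with $c_R=h_R^{s_1}$ and a random sign on each live cube of level $K$, and let $\Gamma$ be the set of their centers. By (G), $u\in\Ugr$. The total mass is $\asymp2^{-(p-m)K}$.

For $0\le t\le\rho$, let $y_t=(1-(1-m/d)^t)/m$ and $i_t=\lfloor Ky_t/y_\rho\rfloor$. Then $dy_t-(d-m)y_{t-1}=1$. After batch $t$, reveal the live cubes of level $i_t$ to the method. Also \emph{expose} those that contain a point of this batch, by revealing all choices and signs inside them. This information determines the values of $f$ on the batch.

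Before batch $t$, consider the live cubes of level $i_{t-1}$ that lie in no exposed cube. Given what has been revealed, the choices inside them are still independent and uniform. Only a point in one of these cubes can expose new bumps. Such a point lies in a live cube of level $i_t$ with probability at most
\[
\frac{a_{i_t}2^{-di_t}}{a_{i_{t-1}}2^{-di_{t-1}}},
\]
and it then exposes a fraction $1/a_{i_t}$ of the bumps. So each point exposes in expectation a new fraction
\[
\lesssim2^{-di_t+(d-m)i_{t-1}}\lesssim2^{-K/y_\rho}.
\]
Bumps that are never exposed are missed. If $M\le c2^{K/y_\rho}$, then \eqref{e.missed} gives an error $\gtrsim2^{-(p-m)K}$. Choose the largest $K$ for which this bound exceeds $\eps^2$; if there is none, the claim is trivial. The constants do not depend on $\rho$, since $1/y_\rho\le d$.
\end{proof}

\section{Examples}
In this section the constants may also depend on the dimension $m$. We use the relation $N_J2^{-pJ}\asymp\eps^2$, which gives
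\begin{equation}\label{e.last}
\eps^{-2d/q}\big(N_J2^{-m_qJ}\big)^{1+d/q}\asymp N_J .
\end{equation}

\subsection{Two given regions}
Take $N_j=2^{dj}$ and $\Gamma=\overline\Omega$, which is admissible for large $\kappa$. Only the first condition in \eqref{e.class} remains, and \eqref{e.last} gives $\Phi_q(\eps)\asymp\eps^{-d/r_1}$. Apply this, after rescaling, to each component of each region $\Omega_i$ of \cite{luo}, with its own smoothness. No regularity across the interface is needed. We find that
\[
M_i\asymp\eps^{-d/(s_i-2)}
\]
points are necessary and sufficient for a total error $\eps^2$ in $\Omega_i$. By Proposition~\ref{p.oracle}(b), the unregularized loss attains this on a linear space of networks whose dimension has the order of the VC-dimension assumed in \cite{luo}. This removes the factor $\eps^{-4}$ from \eqref{e.luo} and confirms the ratio $M_1/M_2$ predicted there. The exponent in this special case is the classical one from optimal recovery.

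\subsection{An unknown thin region}
Let $\Omega_1$ be a layer of thickness $\delta=2^{-j_*}$ around a set of dimension $m\in[0,d]$. The profile is $N_j=2^{mj}$ for $j\le j_*$ and $N_j=\lambda2^{dj}$ afterwards, with $\lambda=\delta^{d-m}$. The sum in $\Phi_p$ is comparable to its first term plus its last term, with an additional $j_*$ when $m=m_p$. For $\eps^2\le c_0\lambda\delta^{2r_1}$, Theorem~\ref{t.main}(b) and \eqref{e.last} give
\[
M^{\rm ad}(\eps)\asymp\underbrace{\eps^{-d/r_2}}_{\text{smooth region}}+\underbrace{\vartheta\,\eps^{-2d/(d+2r_1)}}_{\text{search}}+\underbrace{\lambda\,(\lambda/\eps^2)^{d/(2r_1)}}_{\text{rough region}},
\]
where $\vartheta=(\log(2/\delta))^{1+d/p}$ if $m=m_p$, and $\vartheta=1$ otherwise. Nonadaptive and deterministic methods pay the last term without its leading factor $\lambda$. When that term dominates, local sampling therefore saves exactly a factor of order $1/\lambda$.

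\subsection{An unknown singular set of dimension $m$}
Let $N_j=2^{mj}$ with $0\le m\le d$, and let $q=\min\{p,2r_2\}$. Then $2^J\asymp\eps^{-2/(p-m)}$, and on $\Ugr$,
\[
M^{\rm ad}(\eps)\asymp\begin{cases}
\eps^{-2d/q},&m<m_q,\\
\eps^{-2d/q}\,(\log(2/\eps))^{1+d/q},&m=m_q,\\
\eps^{-2m/(p-m)},&m>m_q.
\end{cases}
\]
The same formula with $q=2r_2$ gives $M^{\rm kn}$. For $m>p-2r_2$ we have $M^{\rm non}\asymp M^{\rm det}\asymp\eps^{-2d/(p-m)}$.

Below the critical dimension $m_q$, an unknown set costs no more than one unknown point. Above it, $M^{\rm ad}\asymp M^{\rm kn}$, so the search is free up to a constant. For $m_q\le m<d$, Proposition~\ref{p.rounds} shows that every fixed number of rounds loses a power of $1/\eps$. Table~\ref{tab} gives two cases. For the surface, two rounds need at least order $\eps^{-3/2}$ points.

\begin{table}[!ht]
\centering\small
\caption{The exponent $a$ in $M\approx\eps^{-a}$ for $s_1=3$ and $s_2=6$. The last three rows are sharp by Theorem~\ref{t.main}.}\label{tab}
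\begin{tabular}{lcc}
\toprule
&Curve, $d=2$&Surface, $d=3$\\
\midrule
Bound \eqref{e.luo} of \cite{luo}&6&7\\
Fast statistical rate \cite{lu}&4&5\\
Optimal recovery from global smoothness&2&3\\
\midrule
Best nonadaptive or deterministic method&$4/3$&2\\
Algorithm~\ref{alg}, $\Gamma$ unknown&$\mathbf{1}$&$\mathbf{4/3}$\\
Best method that is told $\Gamma$&$2/3$&$4/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We have determined how many values of the source term a PINN needs when the rough part of the solution has to be found from the data. The answer is a weighted sum of covering numbers, and a multilevel residual test attains it. Both adaptivity and randomness are needed for the gain: without either one, no method improves on the order of a uniform mesh.

The results count exact evaluations of $f$. They do not bound the cost of optimizing the network or of evaluating the regularizer in \eqref{e.loss}. The weights in Proposition~\ref{p.approx} are not bounded, and neither is the width in Proposition~\ref{p.oracle}(b). The constants depend on $d$, and the sampler uses the smoothness bounds in \eqref{e.class}. The lower bounds apply to RSmote and to every other sampling rule. Whether RSmote itself, or any rule that tests the residual of the current network, attains them remains open.

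\begin{thebibliography}{99}
\bibitem{raissi} M.~Raissi, P.~Perdikaris, G.~E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686--707.
\bibitem{luo} J.~Luo, Y.~Yang, Y.~Yuan, S.~Xu, W.~Hao, An imbalanced learning-based sampling method for physics-informed neural networks, arXiv:2501.11222 (2025).
\bibitem{deepxde} L.~Lu, X.~Meng, Z.~Mao, G.~E. Karniadakis, DeepXDE: A deep learning library for solving differential equations, SIAM Rev. 63 (2021) 208--228.
\bibitem{wu} C.~Wu, M.~Zhu, Q.~Tan, Y.~Kartha, L.~Lu, A comprehensive study of non-adaptive and residual-based adaptive sampling for physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 403 (2023) 115671.
\bibitem{caradot} A.~Caradot et al., Provably accurate adaptive sampling for collocation points in physics-informed neural networks, arXiv:2504.00910 (2025).
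\bibitem{yanghe} Y.~Yang, Q.~He, Multilevel neural corrections with adaptive sampling for partial differential equations, arXiv:2601.12000 (2026).
\bibitem{lu} Y.~Lu, H.~Chen, J.~Lu, L.~Ying, J.~Blanchet, Machine learning for elliptic PDEs: Fast rate generalization bound, neural scaling law and minimax optimality, arXiv:2110.06897 (2021).
\bibitem{tepakbong} N.~Tepakbong, J.~Fan, X.~Zhou, D.-X. Zhou, $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, arXiv:2607.19167 (2026).
\bibitem{bonito} A.~Bonito, R.~DeVore, G.~Petrova, J.~W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217 (2024).
\bibitem{doumeche} N.~Doum\`eche, G.~Biau, C.~Boyer, On the convergence of PINNs, arXiv:2305.01240 (2023).
\bibitem{novak} E.~Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math. 1349, Springer, 1988.
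\bibitem{kns} D.~Krieg, E.~Novak, M.~Sonnleitner, Recovery of Sobolev functions restricted to iid sampling, arXiv:2108.02055 (2021).
\bibitem{pwz} L.~Plaskota, G.~W. Wasilkowski, Y.~Zhao, The power of adaption for approximating functions with singularities, Math. Comp. 77 (2008) 2309--2338.
\bibitem{castro} R.~Castro, R.~Willett, R.~Nowak, Faster rates in regression via active learning, Advances in Neural Information Processing Systems 18 (2005).
\bibitem{bull} A.~D. Bull, Spatially-adaptive sensing in nonparametric regression, Ann. Statist. 41 (2013) 41--62.
\bibitem{heinrich} S.~Heinrich, Randomized complexity of vector-valued approximation, arXiv:2306.13697 (2023).
\bibitem{bkp} I.~Babu\v{s}ka, R.~B. Kellogg, J.~Pitk\"aranta, Direct and inverse error estimates for finite elements with mesh refinements, Numer. Math. 33 (1979) 447--471.
\bibitem{christ} M.~Christ, A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral, Colloq. Math. 60/61 (1990) 601--628.
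\bibitem{pinkus} A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143--195.
\bibitem{deryck} T.~De~Ryck, S.~Lanthaler, S.~Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021) 732--750.
\end{thebibliography}
\end{document}
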